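# Lower bounds on the rank dependence of spectral gap-based tensor completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of deterministic tensor completion can be bounded by the normalized second eigenvalue of the sampling pattern times a power of the rank. For bounded tensors of order $t$ and CP-rank $r$, Harris, López, Read, and Zhu [1] obtained the power $r^{3t-5}$. We show that it can be lowered to $r^{t-1}$, and that this exponent is optimal in two settings: for atomic norm minimization at order three, and for every estimator at every order $t\ge3$ when only the multilinear rank is bounded.

Bounding the CP-rank does not restore the linear dependence known for matrices. For $t\ge3$, every estimator needs an exponent of at least $3/\omega$, where $\omega$ is the exponent of matrix multiplication. In particular, a guarantee with exponent below $3/2$ would prove $\omega>2$. We also construct $0/1$ tensors of fixed order and CP-rank at most $r$ with atomic norm at least $r^{2-\varepsilon}$. At large orders, the exponent for atomic norm minimization is therefore at least $4-o(1)$.

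## 1 Introduction

When the observed entries of a tensor are fixed in advance, one would like a single property of the sampling pattern that guarantees accurate completion. The spectral gap is the standard choice. For a bounded matrix of rank $r$ observed on a $d$-regular graph with second eigenvalue $\lambda$, the mean squared error can be made $O(r\lambda/d)$ [4]. A normalized eigenvalue well below $1/r$ is thus enough.

The known guarantees for tensors ask for much more. Ghadermarzy, Plan, and Yilmaz [3] introduced an atomic norm whose square is at most $r^{3t-3}$ on tensors of order $t$, CP-rank $r$, and entries in $[-1,1]$. Harris and Zhu [2] proved the first spectral gap bounds for tensors, with a factor $r^{t^2-t-1}$.

Our starting point is the work of Harris, López, Read, and Zhu [1]. They lowered both factors to $r^{3t-5}$, treated Poisson observations, and noted that their bounds remain far from the parameter count. The minimax lower bound in [3] concerns a ball in the atomic norm and leaves the dependence on rank open. To our knowledge, no earlier result rules out a bound linear in $r$.

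Our main contribution is a set of examples that limit further improvement. We first lower the exponent to $t-1$. For atomic norm minimization, we show that $t-1$ is exact at order three and that the exponent is at least $4-o(1)$ as the order grows.

We then turn to arbitrary estimators. For bounded multilinear rank we determine the minimax error up to a logarithm. For bounded CP-rank we prove that the dependence is superlinear. The reason is that fast matrix multiplication produces low-rank sign tensors that are more pseudorandom than any sign matrix of the same rank. The same obstruction applies to Poisson regression. Notation is collected in App. A.1.

## 2 Theoretical results

### 2.1 Tensor atomic norm bounds

The **atomic norm** $\|T\|_\pm$ is the least value of $\sum_i|\alpha_i|$ over all decompositions $T=\sum_i\alpha_iS_i$ into rank-1 sign tensors. We consider two classes of order $t$ tensors with $|T|_\infty\le1$. The class $\mathcal C_r$ contains those of CP-rank at most $r$. The larger class $\mathcal M_r$ contains those of **multilinear rank** at most $r$, meaning that the fibers in each mode span at most $r$ dimensions. Define

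$$\Lambda_t(r)=\sup\{\|T\|_\pm : T\in\mathcal C_r\},$$

where the side lengths are arbitrary. Theorem 2.3 of [1] gives $\Lambda_t(r)\le K_G\,r^{(3t-5)/2}$, with $K_G$ Grothendieck's constant. We begin with a smaller exponent (proof in App. A.2).

**Theorem 2.1.** *Every $T\in\mathcal M_r$ satisfies $\|T\|_\pm\le(K_G\sqrt r)^{t-1}$.*

The proof combines a change of measure with the argument behind the multilinear Grothendieck inequalities of [7, 8]. The next result gives lower bounds (proof in App. A.3).

**Theorem 2.2.**

1. *For $t\ge3$ and every $r$, some $T\in\mathcal C_r$ with side lengths at most $2r$ has $\|T\|_\pm\ge r$. Hence*
$$r\le\Lambda_3(r)\le K_G^2\,r.$$
2. *For every $\varepsilon>0$ there are $t_0$ and $r_0$ such that, for all $t\ge t_0$ and $r\ge r_0$, some $0/1$ tensor $T\in\mathcal C_r$ with side lengths at most $r$ has*
$$\|T\|_\pm\ge r^{2-\varepsilon}.$$

In part 2 the order stays fixed while $r$ grows. The example depends on cancellation: although its entries are $0$ or $1$, every decomposition into $r$ rank-1 terms has a term with an entry of size at least $r^{1-\varepsilon}$.

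Its large coefficients come from the Möbius function of the lattice of subspaces, which Goaoc et al. [9] used to bound the size of inclusion–exclusion formulas. Our task is to show that no decomposition, however long, avoids these coefficients. The dual certificate uses the repeated small rotation from interaction-free measurement [10].

Under random sampling, the method of [3] uses $O(nR^2)$ entries for an atomic norm ball of radius $R$. Theorem 2.1 makes this $O(nr^{t-1})$ for fixed $t$. By Theorem 2.2, enclosing $\mathcal C_r$ in such a ball cannot give a bound below $nr^2$ at order three, or below $nr^{4-2\varepsilon}$ at large orders.

### 2.2 Deterministic tensor completion

For tensors of side $n$, write $\mathrm{err}(\hat T,T)=n^{-t}\|\hat T-T\|_F^2$. The estimator of [1] is any solution of

$$\min_{T'}\|T'\|_\pm\quad\text{such that}\quad T'_e=T_e\ \text{ for all } e\in E. \tag{2.1}$$

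The hypergraph **lifted** from a $d$-regular graph $G$ has as its edges all walks $(x_1,\dots,x_t)$ in $G$. For this pattern, Theorem 2.6 of [1] shows that every solution of (2.1) satisfies

$$\mathrm{err}(\hat T,T)\le2^t(2t-3)\frac\lambda d\|T\|_\pm^2. \tag{2.2}$$

Any tensor of large atomic norm yields an instance on which (2.2) is tight (proof in App. A.4).

**Theorem 2.3.** *Let $T_0$ have order $t\ge2$ and side lengths at most $n_0$, and let $k\ge2\max\{t,n_0\}$ be a power of $4$. There is a Ramanujan graph on $k^2$ vertices with $\lambda/d=1/(k-1)$, and a target $T$ obtained by padding $T_0$ with zeros, such that some solution of (2.1) on the lifted hypergraph has*

$$\mathrm{err}(\hat T,T)\ge\frac16\,\frac\lambda d\,\|T_0\|_\pm^2.$$

The best rank factor valid for all solutions of (2.1) is therefore $\Lambda_t(r)^2$, up to constants depending on $t$. At order three this is $r^2$, in place of the $r^4$ in [1]. On Ramanujan graphs, the sample bound for error $\varepsilon$ improves from $O(nr^{16}/\varepsilon^4)$ to $O(nr^8/\varepsilon^4)$, and no further. At large fixed orders the rank factor is at least $r^{4-2\varepsilon}$.

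We now allow arbitrary estimators and arbitrary $t$-partite, $t$-uniform hypergraphs $H$ with nonempty edge set $E\subseteq[n]^t$. Following [1, 6], set

$$\lambda_2(H)=\Big\|T_H-\frac{|E|}{n^t}J\Big\|,\qquad \delta(H)=\frac{n^{t/2}\lambda_2(H)}{|E|}.$$

Theorems 2.3 and 2.4 of [1] give error $O_t(r^{3t-5}\delta(H))$ on $\mathcal C_r$, and our Theorem 2.1 improves this to $O_t(r^{t-1}\delta(H))$. The best guarantee that $\delta(H)$ can provide for a class $\mathcal F$ is

$$\mathcal R(\mathcal F,\delta)=\sup_{n,\ H:\,\delta(H)\le\delta}\ \inf_{\hat T}\ \sup_{T\in\mathcal F}\ \mathrm{err}(\hat T,T).$$

Here $\hat T$ may be any function of $H$ and the observed entries.

To bound this from below, take two sign tensors and observe exactly those pairs of entries at which they agree. Their difference vanishes on this pattern. Its rank is at most the *sum* of their ranks, while the eigenvalue is governed by their Kronecker *product* (proof in App. A.5).

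**Lemma 2.4.** *Let $S,S'$ be sign tensors of order $t\ge3$ and side $m$ with $m^{-t}\|S\otimes S'\|\le\sigma\le1/2$. For every $\delta\in(0,1]$ and all sufficiently large $n$, there are a hypergraph $H$ and a tensor $D$ of side $n$ such that:*

1. *$\delta(H)\le\delta$, $\lambda_2(H)=O_t(1)$, and $|E|=\Theta_t(n^{t/2}/\delta)$;*
2. *$D$ has entries in $\{0,\pm1\}$ and vanishes on $E$;*
3. *the CP-rank of $D$ is at most the sum of those of $S$ and $S'$, and likewise for multilinear rank;*
4. *$n^{-t}\|D\|_F^2\ge\frac1{320}\min\{1,\delta^2/\sigma^2\}$.*

*Every estimator has error at least $n^{-t}\|D\|_F^2$ on one of the targets $\pm D$.*

Every hypergraph that is neither empty nor complete has $\lambda_2(H)\ge1/2$. These patterns therefore have a second eigenvalue of the smallest possible order. Applying the lemma to independent random sign tensors settles the multilinear case (proof in App. A.6).

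**Theorem 2.5.** *For $t\ge3$, $r\ge r_0(t)$, and $\delta\in(0,1]$,*

$$c_t\min\Big\{1,\frac{(r^{t-1}\delta)^2}{\log r}\Big\}\le\mathcal R(\mathcal M_r,\delta)\le C_t\min\{1,(r^{t-1}\delta)^2\}.$$

*Any interpolant in $\mathcal M_r$ attains the upper bound.*

Up to a logarithm, recovery is thus guaranteed precisely when $\delta(H)$ is below $r^{-(t-1)}$. No argument that uses only the single-mode ranks can improve the exponent $t-1$.

For CP-rank we need an exponent from algebraic complexity [12]. Let $M_t(q)$ be the $t$-linear form that places a tensor of order $t-1$ and side $q$ at each vertex of the complete graph $K_t$ and contracts along every edge. Set

$$\tau_t=\inf\big\{\tau:\ \mathrm{rank}\,M_t(q)=O\big(q^{\tau\binom t2}\big)\big\}.$$

The form $M_3(q)$ is $\operatorname{tr}(XYZ)$ on $q\times q$ matrices, so $\tau_3=\omega/3$. Covering $K_t$ by all its triangles gives $\tau_t\le\omega/3$, and a balanced unfolding gives $\tau_t>1/2$. Our main lower bound is the following (proof in App. A.7).

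**Theorem 2.6.** *Let $t\ge3$ and $0<\theta<1/\tau_t$. In particular, any positive $\theta<3/\omega$ is allowed. For $r\ge r_0(t,\theta)$ and all $\delta\in(0,1]$,*

$$\mathcal R(\mathcal C_r,\delta)\ge\frac1{320}\min\{1,(r^\theta\delta)^2\}.$$

*Consequently, if some estimator has error $O_t(r^a\delta(H))$ on $\mathcal C_r$ for all $r$ and $H$, then*

$$a\ge1/\tau_t\ge3/\omega.$$

The bound $\omega<2.3714$ [13] gives $a>1.265$. The recent bound $\omega\le9/4$ [14; 15, Theorem 3.6] gives $a\ge4/3$. (The value of $\omega$ is the same over $\mathbb R$ and $\mathbb C$.) Bounds for larger complete graphs, studied in [12, 16], transfer in the same way. Conversely, a completion guarantee with $a<3/2$ would imply $\omega>2$.

The underlying example is explicit. At order three, for each odd prime $q$, it reveals exactly half of all entries and has $\delta(H)\le q^{-3}$. Yet a tensor of CP-rank at most $q^{\omega+o(1)}$ is zero on the revealed half and $\pm1$ on the other half. The eigenvalue estimate is the representation-theoretic mixing argument for quasirandom groups [11].

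## 3 Poisson Tensor Regression

In the Poisson model of [1], the target has CP-rank at most $r$ and entries in $[\beta,\alpha]$, with $0<\beta<\alpha$. One observes independent counts $X_e\sim\mathrm{Poisson}(T_e)$ for $e\in E$. For fixed $t,\alpha,\beta$, Theorem 3.1 of [1] bounds the error of maximum likelihood, with high probability, by

$$O\Big(\sqrt{\frac{nr^{3t-5}}{|E|}}\,\log n+r^{3t-5}\delta(H)\Big). \tag{3.1}$$

That proof uses the rank only through the atomic norm, so Theorem 2.1 replaces $3t-5$ by $t-1$ in both terms. The second term cannot be made linear in $r$ (proof in App. A.8).

**Theorem 3.1.** *Let $t,\theta,r,\delta$ be as in Theorem 2.6. For all sufficiently large $n$ there is a hypergraph with $\delta(H)\le\delta$ and $|E|=\Theta_t(n^{t/2}/\delta)$ with the following property. For every estimator, some target in the Poisson model gives*

$$\mathrm{err}(\hat T,T)\ge\frac{(\alpha-\beta)^2}{1280}\min\{1,(r^\theta\delta)^2\}$$

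*with probability at least $1/2$.*

On these hypergraphs the first term of (3.1) tends to zero as $n\to\infty$. The remaining error is due to the pattern, and repeating the measurements does not reduce it.

## 4 Conclusion

We lowered the rank exponent in spectral gap-based tensor completion from $3t-5$ to $t-1$. This is exact for atomic norm minimization at order three and for arbitrary estimators under a multilinear rank constraint. Under a CP-rank constraint, linear dependence is impossible at every order $t\ge3$.

Several questions remain. The optimal exponent for arbitrary estimators on $\mathcal C_r$ lies between $1/\tau_t$ and $t-1$, and we have not determined it. We also do not know whether the exponent of $\Lambda_t(r)$ stays bounded as $t$ grows.

Two limits on scope should be noted. Theorem 2.3 concerns the worst solution of (2.1), as does (2.2), so a rule for choosing among solutions might do better. Theorems 2.5, 2.6, and 3.1 concern general hypergraphs and give no lower bound for lifted ones.

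## References

[1] K. D. Harris, O. López, A. Read, Y. Zhu. Spectral gap-based deterministic tensor completion. arXiv:2306.06262, 2023.

[2] K. D. Harris, Y. Zhu. Deterministic tensor completion with hypergraph expanders. *SIAM J. Math. Data Sci.*, 2021.

[3] N. Ghadermarzy, Y. Plan, Ö. Yilmaz. Near-optimal sample complexity for convex tensor completion. *Inf. Inference*, 2019.

[4] E. Heiman, G. Schechtman, A. Shraibman. Deterministic algorithms for matrix completion. *Random Structures Algorithms*, 2014.

[5] S. Foucart, D. Needell, R. Pathak, Y. Plan, M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. *IEEE Trans. Inform. Theory*, 2021.

[6] J. Friedman, A. Wigderson. On the second eigenvalue of hypergraphs. *Combinatorica*, 1995.

[7] A. Tonge. The von Neumann inequality for polynomials in several Hilbert–Schmidt operators. *J. London Math. Soc.*, 1978.

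[8] F. Bombal, D. Pérez-García, I. Villanueva. Multilinear extensions of Grothendieck's theorem. *Q. J. Math.*, 2004.

[9] X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, M. Tancer. Simplifying inclusion–exclusion formulas. *Combin. Probab. Comput.*, 2015.

[10] P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger, M. Kasevich. Interaction-free measurement. *Phys. Rev. Lett.*, 1995.

[11] W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.*, 2008.

[12] M. Christandl, P. Vrana, J. Zuiddam. Asymptotic tensor rank of graph tensors: beyond matrix multiplication. *Comput. Complexity*, 2019.

[13] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.

[14] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[15] B. Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.

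[16] H. Zhou. Asymptotic rank of weighted graph tensors via completely positive bounds. arXiv:2610.34273, 2026.

[17] Z. Zhou, Y. Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520, 2026.

[18] K. Lucca, L. Pesenti. Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308, 2026.

[19] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[20] J. Diestel, H. Jarchow, A. Tonge. *Absolutely Summing Operators*. Cambridge, 1995.

[21] R. P. Stanley. *Enumerative Combinatorics*, Vol. 1, 2nd ed. Cambridge, 2012.

## A Appendix

### A.1 Notation and definitions

All tensors are real. We write $\circ$, $\otimes$, and $*$ for the outer, Kronecker, and Hadamard products. The Kronecker product of two order $t$ tensors again has order $t$, with

$$(S\otimes S')_{(x_1,y_1),\dots,(x_t,y_t)}=S_xS'_y.$$

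For matrices $A_j$, the expression $(A_1\otimes\cdots\otimes A_t)T$ means that $A_j$ acts on mode $j$. The all-ones tensor is $J$, the indicator tensor of $E$ is $T_H$, and $|T|_\infty$ is the largest absolute entry.

The **CP-rank** is the least number of rank-1 tensors summing to $T$. It is submultiplicative under $\otimes$. The **spectral norm** $\|B\|$ is the maximum of $\langle B,v_1\circ\cdots\circ v_t\rangle$ over unit vectors. The maximum over sign vectors is the dual of the atomic norm, denoted $\|B\|_\pm^*$.

The atomic unit ball is the convex hull of the rank-1 sign tensors. Restricting to a subtensor does not increase the atomic norm. Appending modes by outer products with all-ones vectors changes neither the atomic norm nor the CP-rank.

For a $d$-regular graph, $\lambda$ is the largest absolute value of a nontrivial adjacency eigenvalue. The graph is **Ramanujan** if $\lambda\le2\sqrt{d-1}$. The constants $c_t,C_t>0$ depend only on $t$ and may change from line to line.

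### A.2 Proof of Theorem 2.1

We use two classical facts.

- (Kiefer–Wolfowitz [19].) For every subspace of $\mathbb R^n$ of dimension at most $r$, there are a probability measure $\mu$ on $[n]$ and a basis matrix $U$ whose columns are orthonormal in $L_2(\mu)$ and whose rows have Euclidean norm at most $\sqrt r$.
- (Grothendieck–Pietsch [20, Theorems 1.13 and 2.12].) If the rows of $U$ have norm at most $\sqrt r$, there is a random sign vector $s$ with $\|U^\top a\|\le K_G\sqrt r\,\mathbb E|\langle a,s\rangle|$ for all $a$.

Apply the second fact to each column of a matrix $A$. Minkowski's inequality then gives

$$\|U^\top A\|_F\le K_G\sqrt r\;\mathbb E\|A^\top s\|. \tag{A.1}$$

For each $i<t$, choose $\mu_i,U_i,s_i$ for the span of the mode-$i$ fibers of $T$, with the $s_i$ independent. Each slice of $T$ along the last mode can be written

$$T_j=(U_1\otimes\cdots\otimes U_{t-1})C_j,\qquad \|C_j\|_F=\|T_j\|_{L_2(\mu_1\times\cdots\times\mu_{t-1})}\le1.$$

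Let $B$ be any tensor, with slices $B_j$. By Cauchy–Schwarz and one use of (A.1) in each of the first $t-1$ modes,

$$\langle B,T\rangle\le\sum_j\|(U_1^\top\otimes\cdots\otimes U_{t-1}^\top)B_j\|_F\le(K_G\sqrt r)^{t-1}\,\mathbb E\sum_j|\langle B_j,s_1\circ\cdots\circ s_{t-1}\rangle|.$$

The last sum is always at most $\|B\|_\pm^*$. The theorem follows by duality. ∎

### A.3 Proof of Theorem 2.2

Since modes can be appended, it suffices to treat one order in each part.

**Part 1.** Let $m\in[r,2r)$ be a power of two. Let $W=[w_1,\dots,w_r]$ consist of $r$ columns of an $m\times m$ Hadamard matrix. The sign tensor $T=\sum_jw_j\circ w_j\circ e_j$ has CP-rank at most $r$ and $\langle T,T\rangle=m^2r$. For sign vectors $f,g,h$,

$$\langle T,f\circ g\circ h\rangle\le\|W^\top f\|\,\|W^\top g\|\le m^2.$$

Therefore $\|T\|_\pm\ge\langle T,T\rangle/\|T\|_\pm^*\ge r$.

**Part 2.** Let $V=\mathbb F_2^m$, $\ell=2^m-1$, and $t=\ell^2$. For $x\in V^t$, set $T_x=1$ if $x_1,\dots,x_t$ span $V$, and $T_x=0$ otherwise. Möbius inversion over the subspaces $W$ of $V$ gives [21, Example 3.10.2]

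$$T=\sum_W\mu(W,V)\,1_W\circ\cdots\circ1_W,\qquad|\mu(0,V)|=2^{\binom m2}. \tag{A.2}$$

There are at most $3.5\cdot2^{j(m-j)}$ subspaces of dimension $j$, and $\sum_j2^{-(j-m/2)^2}<2.2$. Hence, for every $N$,

$$\mathrm{rank}(T^{\otimes N})\le2^{N(m^2/4+3)}. \tag{A.3}$$

We construct a certificate that isolates the term $W=0$ in (A.2). Let $O$ be the rotation of $\mathbb R^2$ by $\phi=\pi/(2\ell+2)$, with rows and columns indexed by $\{0,1\}$. Define an order $\ell$ tensor by

$$Z_b=O_{0,b_1}O_{b_1,b_2}\cdots O_{b_\ell,0},\qquad b\in\{0,1\}^\ell.$$

Then

$$Z_{0,\dots,0}=\cos^{\ell+1}\phi,\qquad\sum_bZ_b=(O^{\ell+1})_{0,0}=0. \tag{A.4}$$

Put $Q=O^{\otimes N}$. For any sign vectors $s_i$,

$$\langle Z^{\otimes N},s_1\circ\cdots\circ s_\ell\rangle=\big(Q\operatorname{diag}(s_1)\,Q\cdots\operatorname{diag}(s_\ell)\,Q\big)_{0,0}.$$

This is an entry of an orthogonal matrix, so $\|Z^{\otimes N}\|_\pm^*\le1$ for every $N$.

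Label the $t$ modes by pairs $(a,i)$ with $a\in V\setminus\{0\}$ and $i\in[\ell]$. If $x_{a,i}=b_{a,i}\,a$ for bits $b_{a,i}$, define

$$B_x=\prod_{a\ne0}Z_{b_{a,1},\dots,b_{a,\ell}},$$

and otherwise set $B_x=0$. Apart from zero padding, $B^{\otimes N}$ is an outer product of $\ell$ copies of $Z^{\otimes N}$. Thus $\|B^{\otimes N}\|_\pm^*\le1$.

The inner product $\langle B,1_W\circ\cdots\circ1_W\rangle$ factors over $a$. By (A.4), the factor is $0$ if $a\in W$ and $\cos^{\ell+1}\phi$ if $a\notin W$. Only $W=0$ survives. Since $\cos\phi\ge e^{-\phi^2}$ for $0\le\phi\le1$,

$$|\langle B,T\rangle|=2^{\binom m2}\cos^{\ell(\ell+1)}\phi\ge2^{\binom m2}e^{-\pi^2/4}\ge2^{\binom m2-4}.$$

It follows that

$$\|T^{\otimes N}\|_\pm\ge|\langle B^{\otimes N},T^{\otimes N}\rangle|\ge2^{N\left(\binom m2-4\right)}. \tag{A.5}$$

The ratio of the exponents in (A.5) and (A.3) tends to $2$ as $m\to\infty$. Fix $m$ so that it exceeds $2-\varepsilon/2$; this also fixes $t_0=\ell^2$. Take $N=\lfloor\log_2r/(m^2/4+3)\rfloor$. Then $T^{\otimes N}\in\mathcal C_r$ has side $2^{mN}\le r$, and its atomic norm is at least $r^{2-\varepsilon}$ for large $r$. ∎

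### A.4 Proof of Theorem 2.3

We use the Cayley graph of the inner product function. Write $k=4^s$. The vertices are the pairs $x=(u,v)\in\mathbb F_2^{2s}\times\mathbb F_2^{2s}$. Set

$$f_1(x)=\sum_{i\le s}u_iv_i,\qquad f_2(x)=\sum_{i>s}u_iv_i,$$

and join $x$ to $y$ when $(f_1+f_2)(x+y)=1$.

Each $(-1)^{f_i}$ has $k$ nonzero Fourier coefficients, all of modulus $k^{-1/2}$. Their product has mean $1/k$, and all its Fourier coefficients have modulus $1/k$. Hence $d=k(k-1)/2$ and $\lambda=k/2$, so the graph is Ramanujan with $\lambda/d=1/(k-1)$.

The sets $X=\{(u,0):u_1=0\}$ and $Y=\{(u,e_1):u_1=1\}$ have size $k/2$, and every vertex of $X$ is adjacent to every vertex of $Y$. Let $I_j=X$ for odd $j$ and $I_j=Y$ for even $j$. The box $I_1\times\cdots\times I_t$ is fully observed. Place $T_0$ in this box and zeros elsewhere to obtain $T$. Every feasible point of (2.1) then has atomic norm at least $R=\|T_0\|_\pm$.

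Consider the matrix

$$M_{x,y}=(-1)^{f_1(x+y)}+(-1)^{f_2(x+y)}.$$

It vanishes on edges and equals $\pm2$ elsewhere. Its Fourier expansion gives $\|M\|_\pm\le2\sqrt k$. Define

$$D_x=\frac{R}{2\sqrt k}M_{x_1,x_2}\quad\text{for }x\in I_1^c\times\cdots\times I_t^c,$$

and $D_x=0$ elsewhere. This tensor vanishes on all walks, so $T+D$ is feasible.

To see that $T+D$ is optimal, write $T$ on its box as $R\,\mathbb E[s_1\circ\cdots\circ s_t]$ and $D$ on its box as $R\,\mathbb E[s'_1\circ\cdots\circ s'_t]$, using random sign vectors. Independently, draw signs $\eta_1,\dots,\eta_t$ uniformly subject to $\prod_j\eta_j=1$. Let $w_j$ equal $s_j$ on $I_j$ and $\eta_js'_j$ on $I_j^c$. Every nonempty proper subproduct of the $\eta_j$ has mean zero, so

$$T+D=R\,\mathbb E[w_1\circ\cdots\circ w_t].$$

Thus $\|T+D\|_\pm\le R$.

At least half of all pairs are nonadjacent, and each $I_j$ contains a fraction $1/(2k)$ of the vertices. Therefore

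$$\mathrm{err}(T+D,T)\ge\frac{R^2}k\Big(\frac12-\frac t{2k}\Big)\ge\frac{R^2}{4k}\ge\frac{R^2}{6(k-1)}.\qquad∎$$

### A.5 Proof of Lemma 2.4

Set $a=\min\{1,\delta^2/(64\sigma^2)\}$. Let $J'$ be the all-ones tensor with first side $\lfloor an/m^2\rfloor$ and other sides $\lfloor n/m^2\rfloor$. Pad the following two tensors with zeros to side $n$:

$$K=S\otimes S'\otimes J',\qquad D=\tfrac12(S\otimes J-J\otimes S')\otimes J'.$$

The rank claims are immediate. Moreover, $D_e=\pm1$ when $K_e=-1$, and $D_e=0$ otherwise.

Testing against constant vectors shows that the mean entry of $S\otimes S'$ has modulus at most $\sigma$. At least a quarter of its entries are therefore $-1$. For large $n$ this gives $\|D\|_F^2\ge an^t/5$, which proves claim 4. Since $J'$ has rank one,

$$\|K\|=\|S\otimes S'\|\,\|J'\|\le\sigma\sqrt a\,n^{t/2}\le\delta n^{t/2}/8.$$

We use the following case of [17, Theorem 2.2]; see also [18]. If an order $t$ tensor $X$ of side $n$ has independent Bernoulli entries with means at most $n^{-5/4}$, then $\mathbb E\|X-\mathbb EX\|\le C$, where $C$ depends only on $t$.

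Put $p=8C/(\delta n^{t/2})$, and include each $e$ in $E$ independently with probability $p(1+K_e)$. No entry in the support of $D$ is included. As $t\ge3$, we have $2p\le n^{-5/4}$ for large $n$. Some outcome therefore satisfies

$$\|T_H-pJ\|\le C+p\|K\|\le2C.$$

Testing against constant vectors gives $\big||E|-pn^t\big|\le2Cn^{t/2}$. Consequently,

$$\lambda_2(H)\le4C,\qquad 6Cn^{t/2}/\delta\le|E|\le10Cn^{t/2}/\delta,$$

and $\delta(H)\le\delta$.

Finally, the targets $\pm D$ produce the same observations, and every $\hat T$ satisfies

$$\|\hat T-D\|_F^2+\|\hat T+D\|_F^2\ge2\|D\|_F^2.\qquad∎$$

### A.6 Proof of Theorem 2.5

**Upper bound.** We follow the matrix argument of [5]. A Hadamard product with a rank-1 sign tensor preserves the spectral norm, so

$$\|A*B\|\le\|A\|_\pm\|B\|. \tag{A.6}$$

This is the atomic norm version of the inequality asked for in the conclusion of [1].

Let $T,\hat T\in\mathcal M_r$ agree on $E$, and put $D=(\hat T-T)/2\in\mathcal M_{2r}$. Expanding in orthonormal bases of the first $t-1$ fiber spaces writes $D$ as a sum of at most $(2r)^{t-1}$ orthogonal rank-1 tensors. Hence $|\langle X,D\rangle|\le(2r)^{(t-1)/2}\|X\|\,\|D\|_F$ for every $X$.

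Let $p=|E|/n^t$ and $B=T_H-pJ$. Since $D$ vanishes on $E$, (A.6) and Theorem 2.1 give

$$p\|D\|_F^2=|\langle D*B,D\rangle|\le(2K_Gr)^{t-1}\lambda_2(H)\|D\|_F.$$

Thus $\mathrm{err}(\hat T,T)\le4\big((2K_Gr)^{t-1}\delta(H)\big)^2$. The error is also at most $4$.

**Lower bound.** By Lemma 2.4 with $m=\lfloor r/2\rfloor$, it suffices to find sign tensors of side $m$ with

$$\|S\otimes S'\|\le C_t\,m\sqrt{\log m}. \tag{A.7}$$

Let $S$ have independent uniform signs. For a finite set $\mathcal N$ of tensors of Frobenius norm at most $b$, Hoeffding's inequality gives

$$\mathbb E\max_{X\in\mathcal N}\langle S,X\rangle^2\le Cb^2\log(2|\mathcal N|). \tag{A.8}$$

Using a $1/2$-net of the unit sphere in each mode, this yields $\mathbb E\|S\|\le C_t\sqrt m$. We may therefore fix a sign tensor $S'$ with $\|S'\|\le C_t\sqrt m$.

Identify vectors in $\mathbb R^{m^2}$ with matrices. Then $\|S\otimes S'\|$ is the maximum of

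$$F(A_1,\dots,A_t)=\langle S,(A_1\otimes\cdots\otimes A_t)S'\rangle$$

over $\|A_j\|_F\le1$. Let $\xi_{i,k}$ be the maximum of $|F|$ over matrices of rank at most $k$, subject to $\|A_i\|\le1$ and $\|A_j\|_F\le1$ for $j\ne i$. We claim that

$$\mathbb E\,\xi_{i,k}^2\le C_t\,m^2k. \tag{A.9}$$

For such matrices, $\|(A_1\otimes\cdots\otimes A_t)S'\|_F\le\|S'\|$. Indeed, $A_i$ is a contraction. Contracting $S'$ with one row of each other $A_j$ gives a vector of norm at most $\|S'\|$ times the product of the row norms. Summing the squares over all choices of rows proves the inequality.

Each admissible matrix can be written $PQ^\top$ with $P,Q\in\mathbb R^{m\times k}$, where $\|Q\|\le1$ and $P$ lies in the unit ball of the relevant norm. Taking $1/8$-nets for $P$ and $Q$ gives a $1/4$-net of admissible matrices of size at most $17^{2mk}$.

The difference between a matrix and its net point has rank at most $2k$. Its singular value decomposition splits it into two admissible matrices, each scaled by $1/4$. Restricting one argument of $F$ to its net thus loses at most a factor $2$. Doing so in every argument and applying (A.8) proves (A.9).

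Now take arbitrary $A_j$ with $\|A_j\|_F\le1$. Write $A_j=\sum_lA_{j,l}$, where $0\le l\le\log_2m$ and $A_{j,l}$ carries the singular values with indices in $[2^l,2^{l+1})$, in decreasing order. Monotonicity of the singular values gives

$$\sum_l2^l\|A_{j,l}\|^2\le2.$$

Expand $F$, and group its terms by the largest level $l$ and the first mode $i$ attaining that level. Each group is a single value of $F$. Its $i$th argument is $A_{i,l}$, and its other arguments are partial sums of rank at most $2^{l+1}$ and Frobenius norm at most $1$. By Cauchy–Schwarz,

$$F(A_1,\dots,A_t)\le\sum_{i,l}\|A_{i,l}\|\,\xi_{i,2^{l+1}}\le\sqrt2\sum_i\Big(\sum_l2^{-l}\xi_{i,2^{l+1}}^2\Big)^{1/2}.$$

The right side does not depend on the $A_j$. By (A.9), its expectation is at most $C_tm\sqrt{\log m}$. This proves (A.7). ∎

### A.7 Proof of Theorem 2.6

Let $q$ be an odd prime. The group $\mathrm{PGL}_2(\mathbb F_q)$ permutes the $q+1$ points of the projective line. Let $\rho$ be its orthogonal representation on the real functions with sum zero. It has dimension $q$, and

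$$\operatorname{tr}\rho(g)=\#\{\text{fixed points of }g\}-1.$$

Let $\Gamma=\mathrm{PSL}_2(\mathbb F_q)$ be the subgroup of elements with square determinant, and let $\Gamma'$ be the other coset. A $2\times2$ matrix with nonsquare determinant has no repeated eigenvalue, so it fixes either zero or two points. Therefore

$$\operatorname{tr}\big(\rho(x)\rho(y)\rho(z)\big)=\pm1\qquad\text{for all }x,y\in\Gamma,\ z\in\Gamma'. \tag{A.10}$$

Since $\Gamma$ acts 2-transitively, the restriction of $\rho$ to $\Gamma$ is irreducible over $\mathbb C$. By Schur orthogonality, the entries of $\rho(x)$ are orthogonal functions of a uniform $x\in\Gamma$, each with mean square $1/q$. The same holds on $\Gamma'$, because passing to the coset multiplies $\rho(x)$ by a fixed orthogonal matrix.

For every triple $F=\{i<j<k\}\subseteq[t]$, introduce variables $x_{i,F},x_{j,F}\in\Gamma$ and $x_{k,F}\in\Gamma'$. An index in mode $i$ is a tuple $x_i=(x_{i,F})_{F\ni i}$, so every mode has the same size $m$. Define

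$$S_{x_1,\dots,x_t}=\prod_{F=\{i<j<k\}}\operatorname{tr}\big(\rho(x_{i,F})\rho(x_{j,F})\rho(x_{k,F})\big).$$

By (A.10), this is a sign tensor.

Put $Q=q^{t-2}$ and $X_i(x_i)=\bigotimes_{F\ni i}\rho(x_{i,F})$. Each pair of modes lies in $t-2$ triples. Grouping the corresponding matrix indices gives

$$S_{x_1,\dots,x_t}=M_t(Q)\big(X_1(x_1),\dots,X_t(x_t)\big).$$

Any CP decomposition of $M_t(Q)$ therefore gives one of $S$. With $\sigma=Q^{-\binom t2}$, we obtain

$$\mathrm{rank}(S)\le\sigma^{-\tau_t-o(1)}\qquad\text{as }q\to\infty. \tag{A.11}$$

Similarly, $S\otimes S$ is obtained by evaluating $M_t(Q^2)$ on the tensors $X_i(x)\otimes X_i(x')$. Their entries are orthogonal functions of $(x,x')$ with mean square $Q^{-(t-1)}$. For a unit vector $v_i\in\mathbb R^{m^2}$, Bessel's inequality shows that

$$Y_i=\sum_{x,x'}v_i(x,x')\,X_i(x)\otimes X_i(x')$$

satisfies $\|Y_i\|_F\le mQ^{-(t-1)/2}$.

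Contracting two tensors along shared indices is a matrix product, under which the Frobenius norm is submultiplicative. Hence $|M_t(Q^2)(Y_1,\dots,Y_t)|\le\prod_i\|Y_i\|_F$, and so

$$\|S\otimes S\|\le m^t\sigma. \tag{A.12}$$

By Bertrand's postulate, for large $r$ we can choose $q$ with $r^\theta\le\sigma^{-1}\le C_tr^\theta$. Since $\theta\tau_t<1$, (A.11) gives $2\,\mathrm{rank}(S)\le r-1$ for $r\ge r_0(t,\theta)$. Lemma 2.4 with $S'=S$ now proves the lower bound, with $D\in\mathcal C_{r-1}$. Taking $\delta=r^{-\theta}$ and $r\to\infty$ shows that $a\ge\theta$ for every $\theta<1/\tau_t$.

For the explicit example at order three, take

$$T_H=\tfrac12(J+S\otimes S),\qquad D=\tfrac12(S\otimes J-J\otimes S).$$

The representation $\rho$ averages to zero on $\Gamma$, so $S$ has mean zero and $H$ contains exactly half of all triples. Then (A.12) gives $\delta(H)\le q^{-3}$. The tensor $D$ is zero on $E$ and $\pm1$ off $E$. ∎

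### A.8 Proof of Theorem 3.1

Take the hypergraph $H$ and the tensor $D\in\mathcal C_{r-1}$ obtained from Lemma 2.4 in App. A.7, and set

$$T^\pm=\frac{\alpha+\beta}2J\pm\frac{\alpha-\beta}2D.$$

Both tensors have CP-rank at most $r$ and entries in $[\beta,\alpha]$. They agree on $E$, so the counts have the same distribution under both.

Every output $\hat T$ lies at Frobenius distance at least $\frac{\alpha-\beta}2\|D\|_F$ from one of them. For at least one of the two targets, this event has probability at least $1/2$. Claim 4 of Lemma 2.4, with $\sigma\le r^{-\theta}$, gives the stated bound. ∎
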